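\documentclass[10pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^*}
\newcommand{\x}{\mathbf{x}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Step Decay as Averaging: A Short Proof of the Near Optimality of SGD's Final Iterate For Least Squares}
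\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ge, Kakade, Kidambi and Netrapalli (2019) showed that, for streaming least squares regression, stochastic gradient descent (SGD) with the Step Decay schedule has a final iterate whose risk is within a factor $\log T$ of the minimax rate. This work gives a short, self-contained proof of their theorem, with the same assumptions, stepsizes and constants.

The proof rests on one observation. The final iterate weighs the $T$ gradient noises by matrices that sum to at most the identity, and under Step Decay none of these matrices exceeds $(\log T)/T$. This fact controls the effects of both the label noise and the initial error, and it replaces the phase-by-phase estimates of earlier analyses. The argument also proves more: it removes a factor $\log\kappa$ from the exponent in the strongly convex case, and a factor $d$ from the initial error term in the non-strongly convex case. The latter answers a question of Ge et al.
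\end{abstract}

\section{Introduction}

Stochastic gradient descent attains statistically optimal rates when its iterates are averaged \citep{PJ92,BM13}. Implementations usually do something else: they lower the stepsize in stages and return the last point. Least squares regression is the basic setting in which this practice can be compared with averaging.

{\bf The Step Decay theorem:} \citet{GKKN19} study the schedule that halves the stepsize every $K=T/\log T$ iterations. Their main result (their Theorem~2) bounds the excess risk of the final iterate by $4\sigma^2d/K$ plus a term that depends on the initial error; see Table~\ref{tab:main}. The minimax rate is of order $\sigma^2d/T$.

{\bf The existing proof:} The original argument splits SGD into a bias process and a variance process, bounds each uniformly in time, and reduces each to a model with additive noise (their Lemmas~5--10). It then solves that model one eigenvalue at a time. The error is written as a sum over phases of products over later phases, the sum is cut at a phase that depends on the eigenvalue, and the two parts are estimated separately (their Theorem~13). For an average of $K$ samples, on the other hand, the rate $\sigma^2d/K$ has a one-line explanation: the weights sum to one and each is $1/K$. This suggests the following question:

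\medskip
{\bf ``} Does the same explanation apply to the final iterate of Step Decay, and is it enough to prove the whole theorem? {\bf ''}
\medskip

This paper answers both parts in the affirmative.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
 & Initial error, strongly convex & Initial error, smooth & Noise \\ \hline
\citet{GKKN19} & $2\exp\big(-\frac{K}{2\kappa\log\kappa}\big)\Delta_0$ & $2d\,R^2\norm{\w_0-\ws}^2/K$ & $4\sigma^2d/K$ \\ \hline
This work (Theorem~\ref{thm:main}) & $2\exp\big(-\frac{K}{2\kappa}\big)\Delta_0$ & $2R^2\norm{\w_0-\ws}^2/K$ & $4\sigma^2d/K$ \\ \hline
\end{tabular}
\caption{Terms in the bound on $\E f(\w_T)-f(\ws)$, where $K=T/\log T$ and $\Delta_0=f(\w_0)-f(\ws)$. Both rows concern the same algorithm under the same assumptions.}
\label{tab:main}
\end{table}

\paragraph{Our contributions:} All proofs are given in full in the appendix, and none uses an outside result.
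\begin{itemize}
\item {\em Step Decay is an averaging scheme:} Up to a boundary term, each stepsize is at most $1/K$ times the sum of those that follow it. Hence every sample has weight at most $1/K$, in all eigendirections at once (Proposition~\ref{prop:weights}). The proof takes a few lines and involves no critical phase.
\item {\em One recursion for both sources of error:} After centering SGD at its mean, the risk is given exactly by a single sequence of matrices. The weight bound controls their trace against the Hessian, which handles the noise, and their operator norm, which handles the initial error. The cases with and without strong convexity then follow from one inequality.
\item {\em Sharper dependence on the initial error:} Without further work, the bounds lose the factors $\log\kappa$ and $d$. Whether $d$ can be removed was left open by \citet[Section~3.2]{GKKN19}.
\end{itemize}
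The lower bounds of \citet{GKKN19} are separate results, and we do not revisit them.

\paragraph{Related work:} The closest work is the paper whose theorem we reprove. The remaining literature falls into two groups.

{\em Analyses of the final iterate:} \citet{WZBGK22} obtain dimension-free, instance-dependent bounds for geometric decay by a multi-phase operator analysis. Their bounds reflect the spectrum more finely than ours, but require a stronger fourth moment condition and an initial stepsize that is smaller by a logarithmic factor. \citet{ZLLF25} analyze the schedule for kernel regression through separate bias and variance processes. \citet{PYZ22} assume a noise bound at every iterate and show that the factor $\log T$ is necessary for Step Decay. \citet{CBS26} compute exact risks when each sample lies along an eigenvector. For constant stepsizes, \citet{MMOWPK25} simplify the known bias and variance analysis, and \citet{DD26} prove a dimension-free $O(1/T)$ rate for noiseless problems.

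{\em Sources of the ingredients:} The view that stepsize decay imitates averaging appears in \citet{SZVM23} and \citet{DCMM23}. The telescoping of the weights is classical in stochastic approximation; see, e.g., \citet{BM11}. Comparing SGD with a recursion in which $\x\x^\top$ is replaced by its mean goes back to \citet{AMP00} and \citet{BM13}, and our trace estimate is a backward form of the energy argument in the latter. Splitting the risk into that of the mean iterate and a fluctuation is standard \citep{ZWBGK22,K26}. So is propagating the Hessian through the updates, as in \citet{DD26}. Our operator norm induction is a backward, weighted form of the covariance bound of \citet{JKKNPS17} and \citet[Lemma~7]{GKKN19}. What we add is the uniform weight bound and its use for both terms of the risk. We are not aware of an earlier proof along these lines.

\paragraph{Paper organization:} Section~\ref{sec:setup} fixes the model and the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} concludes. Appendices~\ref{app:prelim}--\ref{app:main} contain the proofs.

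\section{Problem Setup}\label{sec:setup}

\textbf{Notation}: Vectors and matrices are set in boldface, $\preceq$ is the positive semidefinite order, and $\norm{\z}_{\bA}^2=\z^\top\bA\z$. The symbol $\norm{\cdot}$ denotes the Euclidean or operator norm. Logarithms are to base $2$.

For a random pair $(\x,y)\in\mathbb{R}^d\times\mathbb{R}$, let $\ws$ be a minimizer of
\[
f(\w)=\tfrac12\,\E\big[(y-\langle\w,\x\rangle)^2\big].
\]
Write $\bH=\E[\x\x^\top]$ and $\epsilon=y-\langle\ws,\x\rangle$. Optimality of $\ws$ gives $\E[\epsilon\x]=0$ and $f(\w)-f(\ws)=\frac12\norm{\w-\ws}_{\bH}^2$. We make the two assumptions of \citet{GKKN19}:
\begin{align}
\E[\epsilon^2\x\x^\top]&\preceq\sigma^2\bH,\label{eq:noise}\\
\E[\norm{\x}^2\x\x^\top]&\preceq R^2\bH.\label{eq:fourth}
\end{align}
The noise $\epsilon$ may depend on $\x$. Let $\mu=\lambda_{\min}(\bH)\ge0$. In the strongly convex case $\mu>0$, and we set $\kappa=R^2/\mu$. The smooth case places no condition on $\mu$.

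Given a starting point $\w_0$ and independent copies $(\x_t,y_t)$ of $(\x,y)$, the Step Decay scheme runs $n$ phases of $K$ steps each:
\begin{equation}\label{eq:sgd}
\w_t=\w_{t-1}+\eta_t\big(y_t-\langle\w_{t-1},\x_t\rangle\big)\x_t,\qquad
\eta_t=\frac{2^{-\lceil t/K\rceil}}{R^2},\qquad t=1,\dots,T=nK.
\end{equation}
Thus $\eta_1=1/(2R^2)$. \citet{GKKN19} take $n=\log T$ and $K=T/\log T$, treating both as integers. We allow any positive integers with
\begin{equation}\label{eq:phases}
T=nK\le2^n.
\end{equation}
This also takes care of rounding: for a budget of $N\ge2$ samples, one may take $n=\lceil\log N\rceil$ and $K=\lfloor N/n\rfloor$.

\section{Main results}\label{sec:main}

Section~\ref{sec:weights} isolates the property of the schedule that drives the proof. Section~\ref{sec:theorem} states the risk bounds that follow from it.

\subsection{Step Decay as an averaging scheme}\label{sec:weights}

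Define the contraction that gradient descent applies after time $t$, and the weight of sample $t$, by
\[
\bPhi_t=\prod_{s=t+1}^T(\bI-\eta_s\bH),\qquad \bW_t=\eta_t\bH\bPhi_t.
\]

\begin{proposition}\label{prop:weights}
Under \eqref{eq:fourth} and \eqref{eq:phases}, the weights of the Step Decay scheme satisfy
\[
\sum_{t=1}^T\bW_t\preceq\bI\qquad\text{and}\qquad 0\preceq\bW_t\preceq\frac{e^{1/n-1}}{K}\,\bI\preceq\frac1K\,\bI.
\]
Consequently, $\sum_{t=1}^T\tr(\bW_t^2)\le d/K$.
\end{proposition}

To see why this gives the right rate, replace $\x_t\x_t^\top$ by $\bH$ in the recursion for $\w_t-\ws$, and start at $\ws$. Then $\bH(\w_T-\ws)=\sum_t\bW_t\epsilon_t\x_t$ is a weighted sum of the noises, and $\E\norm{\w_T-\ws}_{\bH}^2\le\sigma^2\sum_t\tr(\bW_t^2)\le\sigma^2d/K$.

\subsection{Near optimality of the final iterate}\label{sec:theorem}

The next result gives the same rate for SGD itself, from any starting point.

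\begin{theorem}\label{thm:main}
Assume \eqref{eq:noise} and \eqref{eq:fourth}, and run the Step Decay scheme \eqref{eq:sgd} with parameters satisfying \eqref{eq:phases}, for instance with $K=T/\log T$. The final iterate obeys the following bounds.
\begin{itemize}
\item \textbf{Strongly convex case}: If $\mu>0$, then
\[
\E f(\w_T)-f(\ws)\le2\exp\Big(-\frac{K}{2\kappa}\Big)\big(f(\w_0)-f(\ws)\big)+\frac{4\sigma^2d}{K}.
\]
\item \textbf{Smooth case}: For every $\mu\ge0$,
\[
\E f(\w_T)-f(\ws)\le\frac{2R^2\norm{\w_0-\ws}^2+4\sigma^2d}{K}.
\]
\end{itemize}
\end{theorem}

The smooth bound implies that of \citet{GKKN19} because $d\ge1$. The strongly convex bound implies theirs whenever $\log\kappa\ge1$. This covers every problem with $d\ge2$: the trace of \eqref{eq:fourth} gives $(\tr\bH)^2\le\E\norm{\x}^4\le R^2\tr\bH$, so that $\kappa\ge\tr(\bH)/\mu\ge d$.

For $d=1$ and $\kappa<2$, we read their $\log\kappa$ as $\max\{1,\log\kappa\}$, since the literal statement fails as $\kappa\downarrow1$. Indeed, take $y=0$ and $x\in\{0,1\}$ with $\Pr(x=1)=1/\kappa$, so that $R^2=1$ and $\sigma=0$. Each step at most halves the iterate. The final excess risk is therefore at least $4^{-T}$ times the initial one, while the literal bound tends to zero.

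Finally, note that the original proof of the strongly convex case contracts the Euclidean norm. Converting to excess risk costs a factor of up to $\kappa$, which the exponential absorbs only once $K$ is of order $\kappa\log\kappa$. The proof below works with the excess risk directly, and so covers short horizons as well.

\section{Conclusions and Discussion}\label{sec:conc}

Step Decay is nearly optimal for the same reason that averaging is optimal: no sample carries much weight. The largest weight is at most the reciprocal of the phase length, which accounts for the factor $\log T$. The same bound limits the fluctuations caused by the initial error, with no dependence on the dimension. The argument uses a fixed Hessian throughout, and it would be interesting to find an analogue of these weights for smooth convex objectives that are not quadratic.

\appendix

\section{Preliminaries}\label{app:prelim}

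Let $\bX_t=\x_t\x_t^\top-\bH$, which has mean zero, and let $\bP_t=\bI-\eta_t\x_t\x_t^\top=(\bI-\eta_t\bH)-\eta_t\bX_t$. Expanding the squares and using \eqref{eq:fourth} with $\eta_tR^2\le\frac12$ gives
\begin{equation}\label{eq:facts}
\E\bX_t^2\preceq R^2\bH-\bH^2\preceq R^2\bH(\bI-\eta_t\bH)\preceq R^2\bH,
\qquad
\E\bP_t^2\preceq\bI-\tfrac32\eta_t\bH.
\end{equation}
Since $\E\bX_t^2\succeq0$, we have $\bH\preceq R^2\bI$. Hence $0\preceq\bPhi_t\preceq\phi_t\bI$, where $\phi_t=\prod_{s=t+1}^T(1-\eta_s\mu)\le1$.

We use two deterministic sequences. The first is the error of gradient descent, and the second is the Hessian propagated backwards through SGD:
\[
\m_0=\w_0-\ws,\quad\m_t=(\bI-\eta_t\bH)\m_{t-1};
\qquad\quad
\bA_T=\bH,\quad\bA_{t-1}=\E[\bP_t\bA_t\bP_t]\succeq0.
\]

\begin{lemma}\label{lem:identity}
{\bf (Risk identity)} With $\bzeta_t=\epsilon_t\x_t-\bX_t\m_{t-1}$,
\[
\E\norm{\w_T-\ws}_{\bH}^2=\norm{\m_T}_{\bH}^2+\sum_{t=1}^T\eta_t^2\,\E\norm{\bzeta_t}_{\bA_t}^2.
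\]
\end{lemma}

\begin{proof}
By \eqref{eq:sgd}, the vector $\z_t=\w_t-\ws-\m_t$ satisfies $\z_0=0$ and $\z_t=\bP_t\z_{t-1}+\eta_t\bzeta_t$. The pair $(\bP_t,\bzeta_t)$ is independent of $\z_{t-1}$ and $\E\bzeta_t=0$, so every $\z_t$ has mean zero. The cross term $\E[\z_{t-1}]^\top\E[\bP_t\bA_t\bzeta_t]$ therefore vanishes, and
\[
\E\norm{\z_t}_{\bA_t}^2=\E\norm{\z_{t-1}}_{\bA_{t-1}}^2+\eta_t^2\,\E\norm{\bzeta_t}_{\bA_t}^2.
\]
Sum over $t$ and use $\E\norm{\w_T-\ws}_{\bH}^2=\norm{\m_T}_{\bH}^2+\E\norm{\z_T}_{\bH}^2$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:weights}}\label{app:weights}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Since $\bW_t=\bPhi_t-\bPhi_{t-1}$, the weights sum to $\bI-\bPhi_0\preceq\bI$. Let $S_t=\sum_{s>t}\eta_s$. The phases after the one containing $t$ contribute $K(\eta_t/2+\eta_t/4+\dots+\eta_T)=K(\eta_t-\eta_T)$ to $S_t$. For an eigenvalue $\lambda\in[0,R^2]$ of $\bH$, condition \eqref{eq:phases} gives $K\eta_T\lambda\le K2^{-n}\le1/n$. Using $u\le e^{u-1}$, we obtain
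\[
K\eta_t\lambda\le\lambda S_t+1/n\le e^{1/n-1}e^{\lambda S_t}.
\]
The corresponding eigenvalue of $\bPhi_t$ lies in $[0,e^{-\lambda S_t}]$, which proves the bounds on $\bW_t$. Finally, $\sum_t\tr(\bW_t^2)\le\frac1K\sum_t\tr\bW_t\le d/K$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:theorem}}\label{app:main}

\begin{lemma}\label{lem:transfer}
{\bf (The weight bounds carry over to SGD)} We have
\[
\text{(a)}\quad\sum_{t=1}^T\eta_t^2\tr(\bA_t\bH)\le\frac{4d}{3K},
\qquad\qquad
\text{(b)}\quad\eta_t\norm{\bA_t}\le\Big(\frac12+\eta_tR^2\Big)\frac{\phi_t}{K}\quad(1\le t\le T).
\]
\end{lemma}

\begin{proof}
Write $\bA_t=\bH\bPhi_t^2+\bD_t$. Then $\bD_T=0$ and, because $\E\bX_t=0$,
\begin{equation}\label{eq:D}
\bD_{t-1}=\E[\bP_t\bD_t\bP_t]+\eta_t^2\,\E[\bX_t\bH\bPhi_t^2\bX_t].
\end{equation}
In particular, $\bD_t\succeq0$ for all $t$.

(a) Take the trace of \eqref{eq:D}, and use \eqref{eq:facts} and $\frac32\eta_t\ge3R^2\eta_t^2$:
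\[
\tr\bD_{t-1}\le\tr\bD_t-3R^2\eta_t^2\tr(\bD_t\bH)+R^2\tr(\bW_t^2).
\]
Summing over $t$ gives $\sum_t\eta_t^2\tr(\bD_t\bH)\le\frac13\sum_t\tr(\bW_t^2)$. Since $\eta_t^2\tr(\bA_t\bH)=\tr(\bW_t^2)+\eta_t^2\tr(\bD_t\bH)$, the claim follows from Proposition~\ref{prop:weights}.

(b) If $K\le2$, the bound $\bA_t\preceq R^2\phi_t\bI$ suffices; it follows from $\bA_T\preceq R^2\bI$ and $\E\bP_t^2\preceq(1-\eta_t\mu)\bI$. If $K\ge3$, then \eqref{eq:phases} forces $n\ge4$. As $e^{-3/4}<\frac12$, Proposition~\ref{prop:weights} gives
\begin{equation}\label{eq:half}
\eta_t\bH\bPhi_t^2=\bW_t\bPhi_t\preceq\frac{\phi_t}{2K}\,\bI.
\end{equation}
It remains to show that $\bD_t\preceq(R^2\phi_t/K)\,\bI$. This holds at $t=T$. If it holds at $t$, then \eqref{eq:D}, \eqref{eq:half} and \eqref{eq:facts} give
\[
\bD_{t-1}\preceq\frac{R^2\phi_t}{K}\Big(\bI-\frac32\eta_t\bH\Big)+\frac{\eta_t\phi_t}{2K}R^2\bH
=\frac{R^2\phi_t}{K}(\bI-\eta_t\bH)\preceq\frac{R^2\phi_{t-1}}{K}\,\bI.\qedhere
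\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q_t=\m_{t-1}^\top\bH(\bI-\eta_t\bH)\m_{t-1}\ge0$. The inequality $(a+b)^2\le6a^2+\frac65b^2$, together with \eqref{eq:noise} and \eqref{eq:facts}, gives
\[
\E\norm{\bzeta_t}_{\bA_t}^2\le6\sigma^2\tr(\bA_t\bH)+\tfrac65R^2\norm{\bA_t}\,q_t.
\]
Lemmas~\ref{lem:identity} and~\ref{lem:transfer} now yield
\begin{equation}\label{eq:master}
2\big(\E f(\w_T)-f(\ws)\big)\le\norm{\m_T}_{\bH}^2+\sum_{t=1}^Tp_t\phi_tq_t+\frac{8\sigma^2d}{K},
\qquad
p_t=\frac{6\eta_tR^2}{5K}\Big(\frac12+\eta_tR^2\Big).
\end{equation}
The first two terms on the right involve only deterministic gradient descent.

{\bf Strongly convex case:} Each factor $\bI-\eta_s\bH$ commutes with $\bH$ and lies between $0$ and $(1-\eta_s\mu)\bI$. Hence both $\norm{\m_T}_{\bH}^2$ and $\phi_tq_t$ are at most $\phi_0\norm{\m_0}_{\bH}^2$. Moreover,
\[
\sum_{t=1}^Tp_t\le\frac65\sum_{\ell\ge1}\Big(\frac{2^{-\ell}}{2}+4^{-\ell}\Big)=1.
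\]
The first two terms in \eqref{eq:master} thus total at most $2\phi_0\norm{\m_0}_{\bH}^2=4\phi_0\big(f(\w_0)-f(\ws)\big)$. The first phase alone gives $\phi_0\le e^{-K/(2\kappa)}$, which proves the claim.

{\bf Smooth case:} We have $\eta_tq_t=\langle\m_{t-1}-\m_t,\m_t\rangle\le\frac12\big(\norm{\m_{t-1}}^2-\norm{\m_t}^2\big)$ and $p_t\phi_t\le6\eta_tR^2/(5K)$. The sum in \eqref{eq:master} is therefore at most $\frac35R^2\norm{\m_0}^2/K$. Also, $\m_T=\bPhi_0\m_0$ and $\bH\bPhi_0^2\preceq\bH\bPhi_1=2R^2\bW_1$, so $\norm{\m_T}_{\bH}^2\le2R^2\norm{\m_0}^2/K$. The two terms total at most $4R^2\norm{\m_0}^2/K$, which proves the claim.
\end{proof}

{\bf Note:} The factor $e^{1/n-1}$ and the separate case $K\le2$ serve only to match the original leading constant $2$ in the strongly convex bound. Using just $\bW_t\preceq\bI/K$ doubles the bound in Lemma~\ref{lem:transfer}(b), and proves the theorem with that one constant replaced by $3$.

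\end{document}
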